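\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}

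\title{Learning One-Hidden-Layer ReLU Networks\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider PAC learning of a signed combination of $k$ ReLUs from exactly labeled standard Gaussian examples in $\R^d$. We give an algorithm that reaches $L_2$-error $\eps$ with $(dk/\eps)^{O(k^{5/6})}$ samples and time. It needs no assumption on the hidden directions or on the signs of the weights, and it outputs a network with at most $k+2$ ReLUs. This improves the $(dk/\eps)^{O(k)}$ bound of Diakonikolas and Kane, whose linear exponent is unavoidable for Correlational Statistical Query algorithms. The proof shows that moments of order $O(t)$ locate all significant units outside a subspace of dimension $O(k/t)$. The part of the network inside this subspace is then found by combining such moments, taken under rescaled input distributions, with second-order tests that are nonlinear in the label.
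\end{abstract}

\section{Introduction}\label{sec:intro}

Networks with one hidden layer and Gaussian inputs are a standard test case in the algorithmic theory of neural networks. The learner sees independent pairs $(X,F(X))$, where $X\sim N(0,I_d)$ and
\[
F(x)=\sum_{i=1}^k w_i\,\relu(v_i\cdot x),\qquad \relu(s)=\max\{0,s\},
\]
and must approximate $F$ in $L_2$. Polynomially many samples suffice for this task, so the question is how much computation it takes.

For positive weights $w_i$, a sequence of works~\cite{DKKZ20,DK20} has recently led to fully polynomial algorithms~\cite{DDWZ26,Zhe26}. Arbitrary signs are harder, because different units can cancel in all low-order moments. In that case Diakonikolas and Kane~\cite{DK24} obtained complexity $(dk/\eps)^{O(k)}$. Their exponent matches the $d^{\Omega(k)}$ lower bound of~\cite{DKKZ20} for Correlational Statistical Query (CSQ) algorithms, which see the data only through estimates of correlations $\E[F(X)g(X)]$.

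\paragraph{Our Result.}
We show that general algorithms can achieve an exponent that is polynomially smaller than $k$.

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
Let $F(x)=\sum_{i=1}^k w_i\relu(v_i\cdot x)$, where the $v_i\in\R^d$ are unit vectors and the $w_i\in\R$ satisfy $\sum_i|w_i|\le 1$. There is an algorithm that, given $k$, $\eps\in(0,1/2]$ and independent samples $(X,F(X))$ with $X\sim N(0,I_d)$, uses
\[
(dk/\eps)^{O(k^{5/6})}
\]
samples and time, and outputs a linear combination $\tilde F$ of at most $k+2$ ReLUs. With probability at least $9/10$,
\[
|\tilde F(x)-F(x)|\le \eps\,|x|/\sqrt d\quad\text{for all }x\in\R^d,
\]
and in particular $\|\tilde F(X)-F(X)\|_2\le\eps$.
\end{theorem}

The model and the normalization are those of \cite[Theorem 1.1]{DK24}. Besides the smaller exponent, Theorem~\ref{thm:main} gives a small network as its hypothesis, where \cite{DK24} returns a polynomial, and its error bound holds at every input. When $d$ and $1/\eps$ are polynomial in $k$, the running time is $2^{O(k^{5/6}\log k)}$. To our knowledge, no $2^{o(k)}$ bound was previously known in this regime. One feature of \cite{DK24} is not retained: that algorithm extends to labels with additive random noise, whereas our analysis is for exact labels.

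\paragraph{Comparison to Prior Work.}
For arbitrary signs, the first algorithm that is polynomial in $d$ and $1/\eps$ for each fixed $k$ is due to Chen, Dou, Goel, Klivans and Meka~\cite{CDGKM23}. Its exponent is quasi-polynomial in $k$. The exponent was lowered to $O(k^2)$ by Chen and Narayanan~\cite{CN24} and to $O(k)$ in~\cite{DK24}.

Nonlinear functions of the label were used to get around the CSQ barrier by Chen, Klivans and Meka~\cite{CKM21}; see also~\cite{DIKR25}. These algorithms take time $\poly(d)\,2^{\poly(k/\eps)}$, which is preferable when $d$ is very large compared with $k/\eps$.

The work closest to ours in method is that of Liu and Yan~\cite{LY26}. They learn networks with at most $r$ negative weights from exact labels in time $2^{O((r+1)^3)}(2/\eps)^{O((r+1)^2)}\poly(d,k)$. This is polynomial for fixed $r$, but it does not improve the exponent of $1/\eps$ in \cite{DK24} when $r$ is comparable to $k$. The following parts of our argument have counterparts in their paper:
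\begin{itemize}[itemsep=0pt]
\item fitting first the units that are far from an unknown subspace, by reweighting moments with a polynomial that the learner does not know;
\item growing a subspace with second-order tests in which its orthogonal complement is stretched;
\item choosing a scale by pigeonhole, and playing a finite set of intercepts against Pisier's inequality.
\end{itemize}
In \cite{LY26} the unknown subspace is the span of the negative units, and positivity rules out cancellation elsewhere. Our main contribution is a substitute for positivity that holds for all signs (Proposition~\ref{prop:locate} and Lemma~\ref{lem:jump}). Other borrowed tools are credited where they are used.

\paragraph{Our Techniques.}
Up to a linear function, $F$ is described by a signed measure with at most $2k$ atoms on the sphere, and the moments of this measure can be estimated from samples. Moments of order $t\ll k$ do not determine the measure. Indeed, the CSQ lower bound places all units in a plane with alternating signs, so that these moments vanish.

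Our first step shows that such cancellation always takes place near a subspace of small dimension. We repeatedly remove well-conditioned groups of $\Theta(k/t)$ atoms, until the remaining atoms lie near a subspace $W$ of dimension $O(k/t)$. There are at most $t$ groups, and a single linear form annihilates all but one member of a group. Hence any significant cluster of atoms far from $W$ can be isolated by a polynomial of degree $O(t)$, which allows us to locate it. Taking $t\approx\sqrt k$ and subtracting the located units leaves a network that depends, up to a tiny error, on $O(\sqrt k)$ unknown directions.

We then grow a subspace $V$ that captures this residual $f$. Write the input as $z+u$ with $z\in V$ and $u\perp V$, and consider $f(z+su)$ for $s\ge1$. If its law given $z$ changes with $s$, a second-order test finds a new direction. Otherwise we examine $\ell$ disjoint ranges of $s$. Each unit depends comparably on $z$ and on $su$ in at most one range, so in some range only $O(k/\ell)$ units do. Moments of order $O(k/\ell)$ either locate these units, which again yields a new direction, or show that they cancel.

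If they cancel, then $f(z+su)$ is nearly affine in $s$ throughout the range. It also stays bounded, so at the bottom of the range it is close to its intercept. By the first step, applied once more, the intercept takes essentially $k^{O(\ell)}$ values. A Lipschitz function of a Gaussian vector that is concentrated this tightly on so few values is nearly constant. Thus $f$ is close to a function of $z$, and we finish with a net of $V$.

Each range has to span a ratio $(dk/\eps)^{O(\ell)}$, so we work at precision $(dk/\eps)^{-O(\ell^2)}$. We pay for this precision in $O(\sqrt k)$ dimensions. The exponent is therefore $O(k/\ell+\ell^2\sqrt k)$, and we choose $\ell\approx k^{1/6}$.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector, and for the entrywise Euclidean norm of a matrix or tensor. For a multi-index $\alpha$, the monomial $v^\alpha$ has degree $|\alpha|$. The unit sphere of $\R^d$ is $\Sp$, the standard basis is $e_1,\dots,e_d$, and $P_V$ is the orthogonal projection onto $V$. The $i$-th largest singular value of $T$ is $\sigma_i(T)$, which is zero beyond the rank. We set $\sgn(0)=0$. A set is \emph{symmetric} if it is closed under negation. A unit vector within $\gamma<1$ of a subspace $V$ is within $2\gamma$ of $V\cap\Sp$. Throughout, $X\sim N(0,I_d)$ and $\|g\|_p=\E[|g(X)|^p]^{1/p}$. The letter $c$ denotes a sufficiently small universal constant.

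We work with real arithmetic and the usual routines of linear algebra and linear programming. Running times include the number of samples. Randomness is used only to estimate means from fresh samples. By taking medians, at a cost logarithmic in the number of estimates, all estimates are simultaneously accurate with probability $9/10$. We condition on this event without further mention.

\paragraph{Networks as Measures.}
A \emph{measure} is a finitely supported signed measure on $\Sp$. It is \emph{even} if it is invariant under $v\mapsto -v$. We write $\|\mu\|$ for its total variation, and $\cM_n$ for the set of even measures with at most $n$ atoms and $\|\mu\|\le1$. Define
\[
f_\mu(x)=\int|v\cdot x|\,d\mu(v),\qquad
\|\mu\|_*=\sup\Big\{\Big|\int\phi\,d\mu\Big| : |\phi|\le1,\ \phi\text{ is $1$-Lipschitz on }\Sp\Big\}.
\]
Moving mass $w$ by distance $\rho$ changes a measure by at most $|w|\rho$ in $\|\cdot\|_*$. Moreover,
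\begin{equation}\label{eq:pointwise}
|f_\mu(x)|\le\|\mu\|_*\,|x|.
\end{equation}
\emph{Sample access to $\mu$ with drift $a$} means access to independent samples $(X,f_\mu(X)+a\cdot X)$, where $a$ is an unknown vector with $|a|\le1$.

The \emph{$\eta$-clusters} of a finite subset of $\Sp$ are the connected components of the graph that joins points at distance at most $\eta$. The clusters of a measure are those of its support. For $\mu\in\cM_n$, each $\eta$-cluster $\cC$ has diameter at most $n\eta$, and if $n\eta\le1$ then $-\cC$ is a different cluster.

For even $D$, put
\[
K_D\mu(x)=\int(v\cdot x)^D\,d\mu(v).
\]
For $D\ge2$ we have $|K_D\mu|\le D\|\mu\|_*$ on $\Sp$. Let $D(\eta)$ be the least even integer that is at least $\eta^{-3}$. For $v,x\in\Sp$ and a subspace $V$,
\begin{equation}\label{eq:decay}
|v\cdot x|\le e^{-\eta^2/2}\ \text{ if }\dist(x,\{\pm v\})\ge\eta,\qquad
|P_Vx|\le e^{-\eta^2/2}\ \text{ if }\dist(x,V)\ge\eta .
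\end{equation}
In both cases the $D(\eta)$-th power is at most $e^{-1/(2\eta)}$.

\paragraph{Hermite Analysis and Gaussian Inequalities.}
Let $H_j(x)$ be the normalized Hermite tensor of order $j$. It satisfies $\E[\langle H_j(X),T\rangle^2]\le|T|^2$ for each tensor $T$, and $\E[H_j(X)\mid P_VX]=P_V^{\otimes j}H_j(X)$. Since $|s|=2\relu(s)-s$, the Hermite expansion of the ReLU gives the following.

\begin{fact}[{\cite[Lemma 3.1 and Corollary 3.3]{DK24}}]\label{fact:hermite}
For even $j\ge0$ there are explicit numbers $\lambda_j$, with $|\lambda_j|=\Theta((j+1)^{-5/4})$, such that
$\E[(f_\mu(X)+a\cdot X)H_j(X)]=\lambda_j\int v^{\otimes j}d\mu$.
\end{fact}

\begin{fact}[\cite{Pis86}]\label{fact:pisier}
If $g$ is Lipschitz, then $\E|g(X)-\E g(X)|\le\sqrt{\pi/2}\;\E|\nabla g(X)|$.
\end{fact}

\begin{fact}\label{fact:sign}
Let $Y\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq4I$, let $v\in\Sp$ and let $v'\ne0$. Then $\sgn(v\cdot Y)\ne\sgn(v'\cdot Y)$ with probability at most $2|v-v'|$.
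\end{fact}

The last fact holds because the probability is $1/\pi$ times the angle between $\Sigma^{1/2}v$ and $\Sigma^{1/2}v'$.

\section{Technical Results}\label{sec:technical}

This section develops three subroutines. They fit weights to a list of candidate directions (Proposition~\ref{prop:fit}), produce such a list (Proposition~\ref{prop:locate}), and find the subspace that the list misses (Proposition~\ref{prop:subspace}).

\subsection{Moment Estimation and Fitting Weights}

\begin{lemma}\label{lem:estimate}
Given sample access to $\mu\in\cM_n$ and vectors $x,x'$ of norm at most $1$, the integral $\int(v\cdot x)^i(v\cdot x')^{i'}v^\alpha\,d\mu$ can be estimated to within $\tau$ in time $\poly(d,i+i',2^{|\alpha|},1/\tau)$.
\end{lemma}

\begin{proof}
Write the integrand as $\prod_{l=1}^j(v\cdot x_l)$. The integral vanishes for odd $j$. For even $j$ it equals $\E[y\,p(X)]/\lambda_j$, where $y$ is the label and $p=\langle H_j,x_1\otimes\dots\otimes x_j\rangle$ has $\|p\|_2\le1$.

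For each coordinate $b$, the polynomial $X_bp$ is the orthogonal sum of $\partial_bp$ and $X_bp-\partial_bp$. Their squared norms are $\|\partial_bp\|_2^2$ and $\|\partial_bp\|_2^2+\|p\|_2^2$. Since $\sum_b\|\partial_bp\|_2^2=j\|p\|_2^2$ and $|y|\le2|X|$, we get $\E[y^2p^2]\le4(d+2j)$. So an empirical mean over polynomially many samples suffices.

Finally, $\sqrt{j!}\,p=p_{\{1,\dots,j\}}$ is computed by the Hermite recursion
\[
p_\emptyset=1,\qquad p_{S\cup\{l\}}=(x_l\cdot X)p_S-\sum_{l'\in S}(x_l\cdot x_{l'})p_{S\setminus\{l'\}}.
\]
The value $p_S$ depends only on the multiset $\{x_l:l\in S\}$, and there are at most $(i+1)(i'+1)2^{|\alpha|}$ such multisets.
\end{proof}

The next lemma controls the low moments of a cluster by $K_D$. For $j=0$, part (a) is an instance of Vyb\'iral's variant of the Schur product theorem~\cite{Vyb19}.

\begin{lemma}\label{lem:trace}
Let $0\le j\le D$ be even integers.
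\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\nu$ has at most $n$ atoms, then $|\int v^{\otimes j}d\nu|^2\le n\int K_D\nu\,d\nu$.
\item If $\cC$ is an $\eta$-cluster of $\mu\in\cM_n$, where $n\eta\le1$, and $D=D(\eta)$, then
\[
\Big|\int_\cC v^{\otimes j}d\mu\Big|^2\le n\Big(\Big|\int_\cC K_D\mu\,d\mu\Big|+e^{-1/(2\eta)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=\int v^{\otimes D}d\nu$, so that $|T|^2=\int K_D\nu\,d\nu$. Contract $T$ with a unit tensor $U$ of order $j$ and flatten the result into a square matrix. This matrix has rank at most $n$, norm at most $|T|$, and trace $\langle U,\int v^{\otimes j}d\nu\rangle$. The trace is therefore at most $\sqrt n\,|T|$, which proves (a). For (b), take $\nu=\mu|_\cC$. By evenness and \eqref{eq:decay}, $|K_D\mu-2K_D\nu|\le e^{-1/(2\eta)}$ on $\cC$.
\end{proof}

\begin{corollary}\label{cor:round}
Let $\mu\in\cM_n$, let $\gamma\le1/(10n)$, and let $Z\subseteq\Sp$ be symmetric. Suppose that every atom $x$ with $|K_{D(\gamma)}\mu(x)|\ge\gamma^2$ is within $3\gamma$ of $Z$. Then some $\mu'\in\cM_n$ supported on $Z$ satisfies $\|\mu-\mu'\|_*=O(n^2\gamma)$.
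\end{corollary}

\begin{proof}
We treat each antipodal pair of $\gamma$-clusters symmetrically. If a cluster contains such an atom, move all its mass to a point of $Z$ within distance $(n+3)\gamma$. Any other cluster $\cC$ has $|\mu(\cC)|\le\sqrt{2n}\,\gamma$ by Lemma~\ref{lem:trace}(b). Collapse it to one point and delete it.
\end{proof}

We now fit weights to a list that may miss the atoms in an unknown subspace. Pruning a list by means of $K_D$ is also done in~\cite{DDWZ26}, for positive weights.

\begin{proposition}[Fitting]\label{prop:fit}
Let $0<\xi\le c/n^2$, let $\cL\subset\Sp$ be a known finite symmetric set, and let $W$ be an unknown subspace, possibly $\{0\}$. Suppose that $\mu,\mu'\in\cM_n$, that $\mu'$ is supported on $\cL\cup W$, and that $\|\mu-\mu'\|_*\le\xi^{61}$. Given sample access to $\mu$, one can compute in time $\poly(d,|\cL|,1/\xi)$ an even measure $\hat\mu$, with at most $n$ atoms and $\|\hat\mu\|\le n$, such that
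\[
\|\mu-\hat\mu-\mu_W\|_*\le\xi
\]
for some measure $\mu_W$ supported on $W\cap\Sp$ with $\|\mu_W\|\le n+1$.
\end{proposition}

\begin{proof}
Put $\eta=\xi^2$ and $\gamma=\xi^{12}$.

\emph{Shortening the list.} Let $D=D(\gamma)$. On $\Sp$ we have $|K_D\mu-K_D\mu'|\le D\xi^{61}\le\gamma^2/8$. Estimate $K_D\mu$ to within $\gamma^2/8$ at each antipodal pair in $\cL$, and keep the pairs whose estimate has absolute value at least $\gamma^2/2$. By \eqref{eq:decay}, each kept point is within $\gamma$ of an atom of $\mu$. Let $\cP$ be a maximal symmetric set of kept points with pairwise distances greater than $2\gamma$. Then $|\cP|\le n$.

An atom $x$ of $\mu'$ with $|K_D\mu'(x)|\ge\gamma^2$ either lies in $W$ or is kept, and in the second case it is within $2\gamma$ of $\cP$. Corollary~\ref{cor:round}, applied to $\mu'$, gives $\mu''\in\cM_n$ supported on $\cP\cup W$ with $\|\mu-\mu''\|_*=O(n^2\gamma)$.

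\emph{Choosing the weights.} Let $D'=D(\eta)$, and let $\hat K$ estimate $K_{D'}\mu$ on $\cP$ to within $\eta^2$. Note that $|K_{D'}\mu-K_{D'}\mu''|=O(n^2\eta^3)\le\eta^2$. For each antipodal pair $\pm\cC$ of $\eta$-clusters of $\cP$, use a linear program to find a measure $\nu$ on $\cC$ with $\|\nu\|\le1$ that minimizes
\[
\max_{x\in\cC}|2K_{D'}\nu(x)-\hat K(x)|.
\]
Let $\hat\mu$ be $\nu$ on $\cC$ and the reflection of $\nu$ on $-\cC$.

Suppose that $\cC$ is farther than $\eta$ from $W\cap\Sp$. By \eqref{eq:decay}, the feasible solution $\mu''|_\cC$ has value at most $3\eta^2$. So the difference $\nu'=(\hat\mu-\mu'')|_\cC$ has $\|\nu'\|\le2$ and $|K_{D'}\nu'|\le3\eta^2$ on $\cC$. Lemma~\ref{lem:trace}(a) gives $|\nu'(\cC)|\le\sqrt{6n}\,\eta$, and hence $\|\nu'\|_*=O(n\eta)$.

All atoms of $\mu''-\hat\mu$ outside such clusters are within $(n+1)\eta$ of $W\cap\Sp$. Move them there and call the result $\mu_W$. The total error is $O(n^2\eta)\le\xi$.
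\end{proof}

\subsection{Locating Atoms and Key Technical Result}

We first need to list the approximately rank-one elements of a space of matrices. The following lemma is a form of the degree-two case of the small-cover theorem of~\cite{DK20}. We include a short proof that gives the error dependence we need.

\begin{lemma}\label{lem:cover}
Given a subspace $S\subseteq\R^{d\times d}$ of dimension at most $n$ and $0<\tau\le1/(20n)$, one can compute in time $(d/\tau)^{O(\sqrt n)}$ a symmetric list $\cL\subset\Sp$ such that every $x\in\Sp$ with $\dist(xx^\top,S)\le\tau$ is within $O(\sqrt{dn}\,\tau^{1/4})$ of $\cL$.
\end{lemma}

\begin{proof}
Fix such an $x$, and put $m=\lceil\sqrt n\rceil$ and $M=P_S(xx^\top)$. Let $p$ maximize $|x_p|$, and round each $x_i/x_p$ to a point $\rho_i$ of a fixed $\tau$-grid in $[-1,1]$. Define $T_i:S\to\R^d$ by $T_iA=Ae_i$, and put $E_i=T_i-\rho_iT_p$. Then $E_i$ has operator norm at most $2$, and $|E_iM|\le3\tau$.

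Start with the identity operator $N$ on $S$. While some $i$ has $\sigma_m(E_iN^{-1/2})>\tau^{1/2}$, replace $N$ by $N+\tau^{-2}E_i^*E_i$. Each step multiplies $\det N$ by at least $\tau^{-m}$. After $j\le3m+1$ steps we have $\det N\le(1+4j\tau^{-2})^n\le\tau^{-3n}$. So the process ends within $3m$ steps, and at that point
\[
|N^{1/2}M|^2\le1+27m,\qquad \sigma_m(E_iN^{-1/2})\le\tau^{1/2}\ \text{ for all }i.
\]
The algorithm enumerates $p$ and all sequences of at most $3m$ pairs $(i,\rho_i)$. In one branch it therefore knows $p$ and $N$. It then distinguishes two cases.

Suppose that $\sigma_{2m}(T_pN^{-1/2})\le\tau^{1/4}$. Then $T_pM$ is within $\tau^{1/4}\sqrt{1+27m}$ of the span $U$ of the top $2m$ left singular vectors of $T_pN^{-1/2}$. Also $|T_pM-x_px|\le\tau$ and $|x_p|\ge d^{-1/2}$. So it suffices to add a symmetric $\tau$-net of $U\cap\Sp$ to the list.

Otherwise, for each $i$, find a grid point $\rho_i'$ with $\sigma_m((T_i-\rho_i'T_p)N^{-1/2})\le\tau^{1/2}$. One exists, namely $\rho_i$. Weyl's inequality gives
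\[
|\rho_i'-\rho_i|\,\sigma_{2m}(T_pN^{-1/2})\le2\tau^{1/2},
\]
so $|\rho_i'-\rho_i|\le2\tau^{1/4}$. Thus the vector $\rho'$ is within $3\sqrt d\,\tau^{1/4}$ of $x/x_p$, whose norm is at least $1$. We add $\pm\rho'/|\rho'|$ to the list (or any antipodal pair if $\rho'=0$).
\end{proof}

A cluster whose total mass is zero can still affect the network. We therefore locate every cluster that has some non-negligible local moment.

\begin{definition}[Charged Clusters]
For $x\in\Sp$ and a polynomial $p(v)=\sum_\beta p_\beta(v-x)^\beta$, let $\|p\|_{x,\eta}=\sum_\beta|p_\beta|\eta^{|\beta|/2}$. An $\eta$-cluster $\cC$ of $\mu$ is \emph{$t$-charged} if there are $x\in\cC$ and a polynomial $p$ with $|\int_\cC p\,d\mu|>\eta^t\|p\|_{x,\eta}$.
\end{definition}

This norm is submultiplicative, and linear forms satisfy
\begin{equation}\label{eq:linear}
\|a\cdot v-a\cdot x\|_{x,\eta}\le\sqrt{d\eta}\,|a|.
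\end{equation}

The next proposition is our key technical result. Part (a) has an exact algebraic precursor: by the splitting theorem of Lovitz and Petrov~\cite{LP21}, if $v_1^{\otimes t},\dots,v_n^{\otimes t}$ are minimally linearly dependent, then the $v_i$ span at most $1+n/t$ dimensions. We need a statement that is stable under errors and algorithmic, and we prove it directly.

\begin{proposition}[Locating Atoms]\label{prop:locate}
There is a universal constant $C_0$ with the following property. Given sample access to $\mu\in\cM_n$, an integer $t\ge1$ and $0<\eta\le(2dnt)^{-C_0}$, one can compute in time $\eta^{-O(t+\sqrt n)}$ a symmetric list $\cL\subset\Sp$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a subspace $W$ of dimension at most $n/t$ such that all atoms of $t$-charged $\eta$-clusters are within $\eta^{1/30}$ of $\cL\cup W$.
\item If $V$ is a subspace and all but at most $t$ atoms are within $\eta^{1/4}$ of $V\cup V^\perp$, then all atoms of $t$-charged $\eta$-clusters are within $\eta^{1/30}$ of $\cL\cup V\cup V^\perp$.
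\end{enumerate}
\end{proposition}

\begin{proof}
We take $C_0$ so large that each fixed polynomial in $d,n,t$ appearing below is at most $\eta^{-1/200}$. Put $\kappa=\eta^{1/4}$.

For (a), let $m=\lfloor n/t\rfloor+1$ and form \emph{groups} of atoms as follows. If the remaining atoms span fewer than $m$ dimensions, let $W$ be their span and stop. Otherwise choose $m$ of them that span a parallelepiped of maximum volume. If each of these is at distance at least $\kappa$ from the span of the other $m-1$, remove them as a group and repeat. If one is closer than $\kappa$ to the span of the others, let $W$ be that span and stop. By maximality of the volume, every remaining atom is then within $\kappa$ of $W$. We obtain fewer than $t$ groups, and $\dim W\le n/t$. We call $W$ \emph{exceptional}. For (b), there are no groups, and the exceptional subspaces are $V$ and $V^\perp$.

\begin{claim}\label{clm:isolate}
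Let $\cC$ be a $t$-charged cluster with witness $x\in\cC$. Suppose that $x$ is at distance at least $\eta^{1/25}$ from each exceptional subspace. Then there is a polynomial $q$ of degree $O(t)$, whose monomial coefficients have $\ell_1$-norm $\eta^{-O(t)}$, such that
\[
\Big|\int q(v)\,vv^\top d\mu-xx^\top\Big|\le\eta^{1/5}/2.
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:isolate}]
We construct $q$ as a product of four factors.

\emph{Thinning the groups.} Let $u_1,\dots,u_m$ be a group, and let $u_1^*,\dots,u_m^*$ be the dual basis of its span, so that $|u_i^*|\le1/\kappa$. Write $x=\sum_i(u_i^*\cdot x)u_i+x_\perp$ with $x_\perp$ orthogonal to the group. Either $|x_\perp|\ge1/2$, or $|u_i^*\cdot x|\ge1/(2n)$ for some $i$. In both cases there is a unit vector $a$, orthogonal to all but at most one member of the group, with $|a\cdot x|\ge\kappa/(2n)$. Let $q_0(v)$ be the product over all groups of the forms $(a\cdot v)/(a\cdot x)$.

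Let $A$ be the set of atoms at which $q_0\ne0$ and which are farther than $\kappa$ from every exceptional subspace. In both (a) and (b) we have $|A|\le t$. Since $\cC$ has diameter at most $n\eta$, we also have $\cC\subseteq A$.

\emph{Separating $\cC$ from the rest of $A$.} There is a unit vector $e$ with $|e\cdot(v-v')|\ge\eta|v-v'|$ for all $v,v'\in A$, because a random one fails with probability $O(n^2\sqrt d\,\eta)$. Let $\pi$ be the univariate polynomial of degree less than $|A|$ such that $q_1(v)=\pi(e\cdot v)$ is $1$ on $\cC$ and $0$ on $A\setminus\cC$.

Sort the interpolation nodes. Nodes that carry different values are at least $\eta^2$ apart. So a divided difference of order $j\ge1$ on consecutive nodes vanishes if these nodes span less than $\eta^2$. By induction on $j$, it is always at most $(2/\eta^2)^j$ in absolute value. Newton's formula now shows that the coefficients of $q_1$ have $\ell_1$-norm $\eta^{-O(t)}$.

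\emph{Making $\cC$ act as a point mass.} Let $a_\beta=\eta^{-|\beta|/2}\int_\cC(v-x)^\beta d\mu$. We have $|a_\beta|\le(n\sqrt\eta)^{|\beta|}\le\eta^{|\beta|/4}$. Fix $\beta$ that maximizes $|a_\beta|$. Since $\cC$ is charged, $|a_\beta|>\eta^t$, and hence $|\beta|<4t$. Put $q_2(v)=\eta^{-|\beta|/2}(v-x)^\beta/a_\beta$. Then
\[
\int_\cC q_2(v)(v-x)^{\beta'}d\mu=\eta^{|\beta'|/2}\,a_{\beta+\beta'}/a_\beta
\]
for every $\beta'$. By the maximality of $|a_\beta|$, every polynomial $p$ satisfies
\begin{equation}\label{eq:dirac}
\Big|\int_\cC q_2\,p\,d\mu-p(x)\Big|\le\|p-p(x)\|_{x,\eta}.
\end{equation}

\emph{Suppressing the exceptional subspaces.} Let
\[
g(v)=\prod_{U\text{ exceptional}}\frac{v\cdot P_{U^\perp}x}{|P_{U^\perp}x|^2}.
\]
Then $g(x)=1$. At atoms within $\kappa$ of an exceptional subspace, $|g|\le\kappa\eta^{-2/25}\le\eta^{1/6}$. Since $|q_0q_1q_2|\le\eta^{-O(t)}$ on $\Sp$, there is an integer $s=O(t)$ such that $q=q_0q_1q_2g^s$ is at most $\eta$ in absolute value at these atoms. The degree and the coefficients of $q$ are as claimed.

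At all other atoms outside $\cC$, either $q_0$ or $q_1$ vanishes. On $\cC$ we have $q_1=1$. To evaluate the $(i,j)$ entry of $\int_\cC q\,vv^\top d\mu$, apply \eqref{eq:dirac} to $p(v)=q_0(v)g(v)^s(e_i\cdot v)(e_j\cdot v)$, which has $p(x)=x_ix_j$. This $p$ is a product of $O(t)$ linear forms. Each of them has absolute value at most $1$ at $x$ and gradient norm at most $2n/\kappa$. By \eqref{eq:linear},
\[
\|p-p(x)\|_{x,\eta}\le\big(1+2n\sqrt{d\eta}/\kappa\big)^{O(t)}-1=O(nt\sqrt d\,\eta^{1/4}).
\]
Summing over the entries proves the claim.
\end{proof}

We now describe the algorithm, which needs neither the groups nor the subspaces. Let $G$ be the matrix whose columns are $\int v^\alpha\,vv^\top d\mu\in\R^{d\times d}$, for all $\alpha$ up to the degree bound in Claim~\ref{clm:isolate}. It has $(d+1)^{O(t)}$ columns and rank at most $n$. Use Lemma~\ref{lem:estimate} to compute $\hat G$ with $|\hat G-G|\le\eta^{Ct}$, for a large constant $C$. Let $S$ be the span of the top $n$ left singular vectors of $\hat G$. Then $(I-P_S)G$ has operator norm at most $2\eta^{Ct}$.

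Applying this operator to the coefficient vector of $q$ shows that $\dist(xx^\top,S)\le\eta^{1/5}$ for each $x$ as in the claim. Lemma~\ref{lem:cover} with $\tau=\eta^{1/5}$ gives a list $\cL$ within $\eta^{1/25}$ of each such $x$. So the witness of every charged cluster is within $\eta^{1/25}$ of $\cL$ or of an exceptional subspace. Since $\eta^{1/25}+n\eta\le\eta^{1/30}$, the proposition follows.
\end{proof}

\subsection{Finding the Remaining Subspace}

\begin{proposition}[Subspace Search]\label{prop:subspace}
There is a universal integer $C_1$ with the following property. Let $0<\zeta\le c/(dn)$ and $1\le m\le n$, and put
\[
\ell=\lceil n^{1/6}\rceil,\qquad B=C_1\ell^2,\qquad\delta=\zeta^B .
\]
Let $\mu\in\cM_n$. Suppose that $\|\mu-\mu_W\|_*\le\delta$, where $\|\mu_W\|\le1$ and $\mu_W$ is supported on an unknown subspace $W$ of dimension at most $m$. Given sample access to $\mu$ with a drift of norm at most $\delta$, one can compute in time $\zeta^{-O(n^{5/6}+mn^{1/3})}$ a subspace $V$ of dimension at most $2m$ such that
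\[
\big\|f_\mu-\E[f_\mu(X)\mid P_VX]\big\|_1\le\zeta .
\]
\end{proposition}

The rest of this subsection proves the proposition. We write $f=f_\mu$, which is $1$-Lipschitz.

\paragraph{Parameters.}
We use coarse clusters at scale $\eta_1$ and fine clusters at scale $\eta_2$. Set
\[
t=\lceil n/\ell\rceil+B,\qquad\eta_1=\zeta^6,\qquad D=D(\eta_1),\qquad\eta_2=\zeta^{2C_0+600},\qquad\kappa=\eta_2^{1/4},
\]
\[
h=\zeta^{\ell+2},\qquad b=\lceil(\ell+6)\log_2(1/\zeta)\rceil,\qquad b'=b+\lceil2\log_2(1/\kappa)\rceil+1,\qquad J=\ell b',
\]
and $R=\sqrt{2m}+2\sqrt{\ln(1/\zeta)}$. We have $2^J=\zeta^{-O(\ell^2)}$, with an implied constant that does not depend on $C_1$. We can therefore fix $C_1$ so that
\begin{equation}\label{eq:params}
\max\{2^J,\ 1/h,\ \zeta^{-20}\}\le\delta^{-1/100}.
\end{equation}
We then take $c$ small in terms of $C_1$. In particular, $\zeta\le2^{-200}$, the numbers $d,n,B,R$ are at most $1/(100\zeta)$, and $2dnt\le\zeta^{-2}$. It follows that Proposition~\ref{prop:locate} applies with parameters $(t,\eta_2)$, and that
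\begin{equation}\label{eq:params2}
D\sqrt d\,\eta_2^{1/30}\le\zeta,\qquad \eta_2^t\le\delta,\qquad e^{-1/(4\eta_1)}\le\delta,\qquad 2B\le D .
\end{equation}

\paragraph{The Search.}
The algorithm maintains a subspace $V$, initially $\{0\}$. Let $u$ denote a standard Gaussian vector in $V^\perp$. For $0\le j\le J$, let $A_j=2^{-j}P_V+P_{V^\perp}$. Obtain $\mu_j\in\cM_n$ from $\mu$ by moving each atom $v$ to $A_jv/|A_jv|$ and multiplying its mass by $|A_jv|$. Then $f_{\mu_j}(x)=f(A_jx)$.

We can simulate sample access to $\mu_j$. Accept a sample $(x,y)$ with probability $\exp(-(4^j-1)|P_Vx|^2/2)$, and return $(A_j^{-1}x,y)$. An accepted $x$ has the law of $A_jX$, and the acceptance rate is $2^{-j\dim V}$.

In each round, apply Proposition~\ref{prop:locate} with parameters $(t,\eta_2)$ to each $\mu_j$, obtaining lists $\cL_j$. Then consider the following vectors in $V^\perp$, which we call \emph{probes}.
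\begin{itemize}
\item \emph{Moment probes.} For $0\le j\le J$, $x\in\cL_j$, $|\alpha|\le B$ and $i+i'+|\alpha|=D-1$, the vector
\[
P_{V^\perp}\int(v\cdot x)^i\,(v\cdot P_Vx)^{i'}\,v^\alpha\;v\;d\mu_j(v).
\]
\item \emph{Label probes.} For $(z,\tau)$ in a $\delta$-net of $\Omega=\{z\in V:|z|\le R\}\times[-R-2,R+2]$, the $d$ columns of
\[
M(z,\tau)=\E_u\big[\,|f(z+u)-\tau|\,(uu^\top-P_{V^\perp})\big].
\]
\end{itemize}
Estimate each probe to within $\delta^{4/5}$ by a vector in $V^\perp$. If some estimate has norm at least $\delta^{1/4}$, add it to $V$ and begin a new round. Otherwise stop and output $V$.

Moment probes are estimated by Lemma~\ref{lem:estimate}. For a label probe, use the samples $(x,y)$ with $|P_Vx-z|\le\delta$. For these samples $u=P_{V^\perp}x$ is still standard Gaussian, and $|y-f(z+u)|\le\delta(1+|x|)$. The resulting bias is at most $\delta\zeta^{-2}$.

While $\dim V\le2m$, such samples occur with probability $\delta^{O(m)}$, and the net has size $\delta^{-O(m)}$. Each list has size $\zeta^{-O(t+\sqrt n)}$, and each list element gives at most $D(d+1)^B$ probes. So a round takes time
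\[
\zeta^{-O(t+\sqrt n+Bm)}=\zeta^{-O(n^{5/6}+mn^{1/3})}.
\]

\begin{lemma}\label{lem:rounds}
At most $2m$ vectors are added to $V$.
\end{lemma}

\begin{proof}
We first show that each probe is within $\delta^{9/10}$ of $P_{V^\perp}w$, for some $w\in W$ with $|w|\le1$.

A moment probe has the form $P_{V^\perp}\int\phi(v)\,v\,d\mu_j$, where $\phi$ is bounded by $1$ and $D$-Lipschitz on $\Sp$. Since $P_{V^\perp}A_j=P_{V^\perp}$, it equals $P_{V^\perp}\int\phi(A_jv/|A_jv|)\,v\,d\mu$. This integrand is bounded by $1$ and $(2^{J+1}D+1)$-Lipschitz. Let $w$ be its integral against $\mu_W$, and use \eqref{eq:params}.

In a label probe, replacing $f$ by $f_{\mu_W}$ causes an error of at most $\delta\zeta^{-2}$, by \eqref{eq:pointwise}. Put $G(u)=|f_{\mu_W}(z+u)-\tau|$. Gaussian integration by parts gives
\[
\E[G(u)(uu^\top-P_{V^\perp})e_i]=\E[(u\cdot e_i)\nabla G(u)].
\]
Almost everywhere, $\nabla G(u)=P_{V^\perp}w(u)$, where
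\[
w(u)=\sgn(f_{\mu_W}(z+u)-\tau)\int\sgn(v\cdot(z+u))\,v\,d\mu_W(v)
\]
lies in the unit ball of $W$. Take $w=\E[(u\cdot e_i)w(u)]$.

Now consider the quadratic form $\Phi_V(w)=|w|^2+\delta^{-3/2}|P_{V^\perp}w|^2$ on $W$. Its determinant always lies in $[1,(2\delta^{-3/2})^m]$. Suppose that an estimate $g$ is added, giving $V'=V+\R g$. Then $|g|\ge\delta^{1/4}$ and $|g-P_{V^\perp}w|\le\delta^{3/4}$ for some $w$ in the unit ball of $W$. Hence $\Phi_V(w)\ge1/(4\delta)$ and $\Phi_{V'}(w)\le2$. Since $\Phi_{V'}\le\Phi_V$ everywhere, we get $\det\Phi_{V'}\le8\delta\det\Phi_V$. The lemma follows because $2\delta^{-3/2}\le(8\delta)^{-2}$.
\end{proof}

From now on $V$ is the final subspace, so all probes have norm at most $2\delta^{1/4}$. The label probes show that stretching $u$ barely changes the law of $f(z+u)$.

\begin{lemma}\label{lem:law}
For $(z,\tau)\in\Omega$ and $1\le s\le2^J$,
\[
\big|\,\E_u|f(z+su)-\tau|-\E_u|f(z+u)-\tau|\,\big|\le\delta^{1/5}.
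\]
\end{lemma}

\begin{proof}
Since $f$ is $1$-Lipschitz, the columns of $M$ have norm at most $3\delta^{1/4}$ on all of $\Omega$. Differentiate the density of $su$ in $s$, and use the homogeneity of $f$:
\[
\frac{d}{ds}\E_u|f(z+su)-\tau|=\frac1s\,\E_u\big[|f(z+su)-\tau|\,(|u|^2-\dim V^\perp)\big]=\tr\,M(z/s,\tau/s).
\]
The total change is therefore at most $3d\,2^J\delta^{1/4}\le\delta^{1/5}$.
\end{proof}

The moment probes control the changes of gradient. For an $\eta_1$-cluster $\cC$ of $\mu_j$, define its \emph{jump} to be $\Delta_\cC=\int_\cC v\,d\mu_j$. Call $\cC$ \emph{heavy} if $|\Delta_\cC|>\delta^{1/10}$.

\begin{lemma}\label{lem:jump}
Let $0\le j\le J$ and $Z\subseteq\R^d$. Suppose that all atoms of $t$-charged $\eta_2$-clusters of $\mu_j$ are within $\eta_2^{1/30}$ of $\cL_j\cup Z$. Then every heavy $\eta_1$-cluster of $\mu_j$ has an atom within $2\eta_1$ of $V\cup Z$.
\end{lemma}

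\begin{proof}
Let $\cC$ be an $\eta_1$-cluster that is farther than $2\eta_1$ from $V\cup Z$. It is a union of $\eta_2$-clusters. We bound their contributions to $\int_\cC K_D\mu_j\,d\mu_j$.

By \eqref{eq:linear} and \eqref{eq:params2}, we have $\|K_D\mu_j\|_{x,\eta_2}\le(1+\sqrt{d\eta_2})^D\le3$ for all $x\in\Sp$. So a fine cluster that is not charged contributes at most $3\eta_2^t\le3\delta$.

Next let $x'\in\cC$ belong to a charged fine cluster. There is $x\in\cL_j$ with $|x-x'|\le\eta_2^{1/30}$, and then $\dist(x,V)\ge\eta_1$. Fix $\alpha$ with $|\alpha|\le B$. Take the inner product of $x$ with the moment probes for $(j,x,\alpha)$, and sum over $(i,i')$. Since $x\cdot P_{V^\perp}v=v\cdot x-v\cdot P_Vx$, the sum telescopes, and we obtain
\[
\Big|\int\big((v\cdot x)^{D-|\alpha|}-(v\cdot P_Vx)^{D-|\alpha|}\big)v^\alpha\,d\mu_j\Big|\le2D\delta^{1/4}.
\]
By \eqref{eq:decay} and \eqref{eq:params2}, $|P_Vx|^{D-|\alpha|}\le\delta$. Therefore
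\begin{equation}\label{eq:taylor}
\Big|\int(v\cdot x)^{D-|\alpha|}v^\alpha\,d\mu_j\Big|\le3D\delta^{1/4}\qquad\text{for all }|\alpha|\le B.
\end{equation}
Now expand
\[
K_D\mu_j(x')=\sum_{i=0}^D\binom Di\int(v\cdot x)^{D-i}\,(v\cdot(x'-x))^i\,d\mu_j .
\]
The coefficients of $\binom Di(v\cdot(x'-x))^i$ have $\ell_1$-norm at most $(D\sqrt d\,|x'-x|)^i\le\zeta^i$. So the $i$-th term is at most $\zeta^i$, and for $i\le B$ it is at most $3D\delta^{1/4}\zeta^i$ by \eqref{eq:taylor}. Thus $|K_D\mu_j(x')|\le7D\delta^{1/4}$.

Altogether, $|\int_\cC K_D\mu_j\,d\mu_j|\le7D\delta^{1/4}+3n\delta$. Lemma~\ref{lem:trace}(b) and \eqref{eq:params} give
\begin{equation}\label{eq:evenmoments}
\Big|\int_\cC v^{\otimes i}d\mu_j\Big|\le(8nD\delta^{1/4})^{1/2}\le\delta^{1/9}\qquad\text{for all even }i\le D.
\end{equation}
It remains to pass from even moments to the first moment. Fix $x_0\in\cC$. For $v\in\cC$, the number $s=v\cdot x_0$ is positive and satisfies $0\le1-s^2\le\zeta$. The binomial series for $1/s=(1-(1-s^2))^{-1/2}$ gives
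\[
\Delta_\cC=\sum_{i\ge0}\binom{2i}{i}4^{-i}\int_\cC s\,(1-s^2)^i\,v\,d\mu_j .
\]
For $i<B$, the $i$-th term has norm at most $2^i\delta^{1/9}$ by \eqref{eq:evenmoments}. For $i\ge B$, it has norm at most $\zeta^i$. Since $2^B\le\delta^{-1/200}$, we conclude that $|\Delta_\cC|\le2^B\delta^{1/9}+2\delta\le\delta^{1/10}$.
\end{proof}

We combine the last two lemmas to find a scale at which $f$ takes few values. In the next lemma, $z$ is a standard Gaussian vector in $V$, independent of $u$.

\begin{lemma}\label{lem:few}
There are $j_0\le J$ and sets $\cY_z\subset[-R-1,R+1]$, each of size at most $\zeta^{-\ell}$, such that
\[
\Pr_{z,u}\big[\dist(f(z+2^{j_0}u),\cY_z)>h\big]=O(\zeta^2).
\]
\end{lemma}

\begin{proof}
\emph{Choosing a window of scales.} Call an atom $v$ of $\mu$ \emph{mixed at scale $j$} if
\[
\kappa\,2^{-j}|P_Vv|\le|P_{V^\perp}v|\le\kappa^{-1}2^{-j}|P_Vv|.
\]
If it is not mixed, the corresponding atom of $\mu_j$ is within $\kappa$ of $V\cup V^\perp$. Two scales at which the same atom is mixed differ by at most $2\log_2(1/\kappa)$. So each atom is mixed in at most one of the $\ell$ windows $\{ib',\dots,ib'+b\}$, for $0\le i<\ell$. Fix a window $\{j_0,\dots,j_1\}$ in which at most $n/\ell\le t$ atoms are mixed.

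\emph{The gradient is nearly constant across the window.} Define
\[
\Gamma_j=\int\sgn\big(v\cdot(z+2^ju)\big)\,v\,d\mu(v).
\]
Then $|\Gamma_j|\le1$ and $f(z+2^ju)=\Gamma_j\cdot z+2^j\,\Gamma_j\cdot u$. By the definition of $\mu_j$,
\begin{equation}\label{eq:gamma}
A_j\Gamma_j=\int\sgn(v\cdot(z+u))\,v\,d\mu_j,\qquad
A_j\Gamma_{j+1}=\int\sgn(v\cdot(z+2u))\,v\,d\mu_j .
\end{equation}
Fix $j$ in the window. By Proposition~\ref{prop:locate}(b), Lemma~\ref{lem:jump} applies with $Z=V\cup V^\perp$. So each $\eta_1$-cluster $\cC$ of $\mu_j$ has a nonzero representative $x_\cC$, within $(n+2)\eta_1$ of all its atoms, such that $x_\cC\in V\cup V^\perp$ whenever $\cC$ is heavy.

By Fact~\ref{fact:sign}, except with probability $O(n^2\eta_1)$, every atom has the same sign as its representative at both $z+u$ and $z+2u$. In that case \eqref{eq:gamma} gives
\[
A_j(\Gamma_{j+1}-\Gamma_j)=\sum_\cC\big(\sgn(x_\cC\cdot(z+2u))-\sgn(x_\cC\cdot(z+u))\big)\Delta_\cC .
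\]
The terms of heavy clusters vanish, because their representatives lie in $V\cup V^\perp$. Hence $|\Gamma_{j+1}-\Gamma_j|\le2n2^J\delta^{1/10}$. We take a union bound over the window and use $bn^2\eta_1\le\zeta^2$. Except with probability $O(\zeta^2)$,
\begin{equation}\label{eq:constant}
|\Gamma_{j_1}-\Gamma_{j_0}|\le2bn2^J\delta^{1/10}.
\end{equation}

\emph{The slope is negligible at the bottom of the window.} Except with probability $2\zeta^2$, we have $|z|\le R$ and $|u|\le\zeta^{-2}$. For $|z|\le R$, Lemma~\ref{lem:law} with $\tau=0$ gives $\E_u|f(z+2^{j_1}u)|\le R+\sqrt d+1$. By Markov's inequality, outside a further event of probability $\zeta^2$,
\[
|2^{j_1}\Gamma_{j_1}\cdot u|\le|f(z+2^{j_1}u)|+|z|\le\zeta^{-3}.
\]
Since $2^{j_0-j_1}=2^{-b}\le h\zeta^4$, the bounds \eqref{eq:constant} and \eqref{eq:params} now give
\begin{equation}\label{eq:intercept}
|f(z+2^{j_0}u)-\Gamma_{j_0}\cdot z|=|2^{j_0}\Gamma_{j_0}\cdot u|\le h\zeta+2bn4^J\zeta^{-2}\delta^{1/10}\le h/2.
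\end{equation}

\emph{The intercept takes few values.} Apply Proposition~\ref{prop:locate}(a) to $\mu_{j_0}$. It gives a subspace $W_0$, of dimension at most $n/t\le\ell$, such that Lemma~\ref{lem:jump} applies with $Z=W_0$. Choose new representatives $x'_\cC$ for the $\eta_1$-clusters of $\mu_{j_0}$ as before, now with $x'_\cC\in V\cup W_0$ whenever $\cC$ is heavy.

We have $\Gamma_{j_0}\cdot z=2^{j_0}(A_{j_0}\Gamma_{j_0})\cdot z$. By \eqref{eq:gamma} and Fact~\ref{fact:sign}, except with probability $O(\zeta^2)$, this number is within $n2^JR\,\delta^{1/10}\le h/2$ of
\begin{equation}\label{eq:values}
2^{j_0}\sum_{\cC\text{ heavy}}\sgn\big(x'_\cC\cdot(z+u)\big)\,\Delta_\cC\cdot z .
\end{equation}
Almost surely, all the signs here are nonzero. Those with $x'_\cC\in V$ are determined by $z$. The others record the position of a point relative to at most $n$ hyperplanes in $W_0$, so they form at most $(n+1)^\ell\le\zeta^{-\ell}$ patterns. Let $\cY_z$ consist of those values of \eqref{eq:values}, over these patterns, that lie in $[-R-1,R+1]$. Since $|\Gamma_{j_0}\cdot z|\le R$ when $|z|\le R$, the lemma follows from \eqref{eq:intercept}.
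\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
The dimension and the running time are bounded by Lemma~\ref{lem:rounds} and the discussion before it. We prove the error bound.

Fix $z\in V$ with $|z|\le R$, and put $Y=f(z+u)$ and $Y'=f(z+2^{j_0}u)$. The tent functions
\[
\Lambda_\tau(y)=\frac{|y-\tau-h|+|y-\tau+h|-2|y-\tau|}{2h},\qquad\tau\in h\Z,
\]
are nonnegative, sum to $1$, and each has integral $h$. Let $\psi$ be the sum of those with $\dist(\tau,\cY_z)\le2h$. There are at most $5\zeta^{-\ell}$ of them, so $\int\psi\le5\zeta^2$. Moreover $0\le\psi\le1$, and $\psi=1$ within distance $h$ of $\cY_z$. By Lemma~\ref{lem:law} and \eqref{eq:params},
\[
|\E_u\psi(Y)-\E_u\psi(Y')|\le10\,\zeta^{-\ell}h^{-1}\delta^{1/5}\le\zeta^2 .
\]
Let $\Psi(y)=\int_0^y(1-\psi)$. Then $|\Psi(y)-y|\le5\zeta^2$ and $|\nabla_u\Psi(Y)|\le1-\psi(Y)$. Fact~\ref{fact:pisier}, applied to $\Psi(Y)$, gives
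\[
\E_u|Y-\E_uY|\le10\zeta^2+2\,\E_u[1-\psi(Y)]\le12\zeta^2+2\Pr_u[\dist(Y',\cY_z)>h].
\]
For $|z|>R$, an event of probability at most $\zeta^2$, the same fact gives $\E_u|Y-\E_uY|\le2$. Averaging over $z$ and using Lemma~\ref{lem:few}, we obtain $\|f-\E[f(X)\mid P_VX]\|_1=O(\zeta^2)\le\zeta$.
\end{proof}

\section{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:alg}

Let $\mu_F\in\cM_{2k}$ be the measure that places mass $w_i/4$ at each of $\pm v_i$, and let $a=\frac12\sum_iw_iv_i$. Since $\relu(s)=(|s|+s)/2$,
\[
F(x)=f_{\mu_F}(x)+a\cdot x,\qquad a=\E[F(X)X].
\]
So the examples give sample access to $\mu_F$ with drift $a$. The algorithm is as follows.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Learn-Signed-Network}
\begin{enumerate}[itemsep=2pt]
\item Set $\xi=c\,\eps/(2dk)^2$, $\gamma=\xi^{62}$, $\zeta=\gamma^{24}$ and $m=\lceil\sqrt{2k}\rceil$. Let $\delta$ be as in Proposition~\ref{prop:subspace} for this $\zeta$ and $n=4k$. Set $\eta=\delta^{C_0+2000}$.
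\item Compute $\hat a$ with $|\hat a-a|\le\delta$.
\item\label{step:list} Apply Proposition~\ref{prop:locate} to $\mu_F$, with $t=m$ and this $\eta$, to obtain a list $\cL$.
\item\label{step:peel} Apply Proposition~\ref{prop:fit} to $\mu_F$ and $\cL$, with accuracy $\delta$, to obtain $\hat\mu$.
\item\label{step:search} Replace each label $y$ by $(y-\hat a\cdot x-f_{\hat\mu}(x))/(2k+1)$. Apply Proposition~\ref{prop:subspace} to these examples to obtain a subspace $V$.
\item\label{step:final} Let $\cL'$ consist of the atoms of $\hat\mu$ and a symmetric $\gamma$-net of $V\cap\Sp$. Using the original labels, apply Proposition~\ref{prop:fit} to $\mu_F$ and $\cL'$, with accuracy $\xi$, to obtain $\tilde\mu$.
\item Return $\tilde F(x)=f_{\tilde\mu}(x)+\hat a\cdot x$.
\end{enumerate}
\end{minipage}}
\bigskip

We first bound the complexity. The numbers $1/\xi$, $1/\gamma$ and $1/\zeta$ are $(dk/\eps)^{O(1)}$, while $1/\delta$ and $1/\eta$ are $(dk/\eps)^{O(k^{1/3})}$. Steps~\ref{step:list} and~\ref{step:peel} take time $\eta^{-O(\sqrt k)}$. Step~\ref{step:search} takes time $\zeta^{-O(k^{5/6})}$. Step~\ref{step:final} takes time $\gamma^{-O(\sqrt k)}$, because $\dim V\le2m$. The total is $(dk/\eps)^{O(k^{5/6})}$.

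For correctness, we check the hypotheses of the subroutines in order.

\begin{lemma}\label{lem:residual}
The residual $\mu=(\mu_F-\hat\mu)/(2k+1)$ belongs to $\cM_{4k}$, and the subspace found in Step~\ref{step:search} satisfies $\|f_\mu-\E[f_\mu(X)\mid P_VX]\|_1\le\zeta$.
\end{lemma}

\begin{proof}
Let $W$ be the subspace given by Proposition~\ref{prop:locate}(a) in Step~\ref{step:list}. Its dimension is at most $2k/m\le m$. An $\eta$-cluster $\cC$ with $|\mu_F(\cC)|>\eta$ is $m$-charged, as the polynomial $p=1$ shows. So its atoms can be moved into $\cL\cup(W\cap\Sp)$, each by a distance of at most $2\eta^{1/30}$. Collapse every other cluster to a point and delete it. Doing this symmetrically gives $\mu'\in\cM_{2k}$, supported on $\cL\cup W$, with
\[
\|\mu_F-\mu'\|_*\le2\eta^{1/30}+4k\eta\le\delta^{61}.
\]
Thus Proposition~\ref{prop:fit} applies in Step~\ref{step:peel}. It shows that $\mu\in\cM_{4k}$, and that $\mu$ is within $\delta$ in $\|\cdot\|_*$ of a measure on $W$ of total variation at most $1$. The modified examples give sample access to $\mu$ with drift $(a-\hat a)/(2k+1)$, whose norm is at most $\delta$. Proposition~\ref{prop:subspace} now gives the claim.
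\end{proof}

\begin{lemma}\label{lem:finallist}
Some $\mu'\in\cM_{2k}$ supported on $\cL'$ satisfies $\|\mu_F-\mu'\|_*\le\xi^{61}$.
\end{lemma}

\begin{proof}
Let $\mu$ be the residual and let $\bar f=\E[f_\mu(X)\mid P_VX]$. We have $\|f_\mu\|_2\le1$ and $\|f_\mu\|_4=O(1)$. H\"older's inequality and Lemma~\ref{lem:residual} give
\[
\|f_\mu-\bar f\|_2\le\|f_\mu-\bar f\|_1^{1/3}\,\|f_\mu-\bar f\|_4^{2/3}=O(\gamma^8).
\]
Let $D=D(\gamma)$, and let $x\in\Sp$ be farther than $3\gamma$ from $\cL'$. Then $\dist(x,V)\ge\gamma$. By Fact~\ref{fact:hermite} and the formula for $\E[H_D(X)\mid P_VX]$,
\[
\lambda_DK_D\mu(x)=\E\big[(f_\mu-\bar f)\,\langle H_D(X),x^{\otimes D}\rangle\big]+\E\big[\bar f\,\langle H_D(X),(P_Vx)^{\otimes D}\rangle\big].
\]
The first term is $O(\gamma^8)$. The second is at most $|P_Vx|^D\le e^{-1/(2\gamma)}$ in absolute value. Since $1/|\lambda_D|=O(\gamma^{-4})$, we get $|K_D\mu(x)|=O(\gamma^4)$.

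The point $x$ is also farther than $\gamma$ from the atoms of $\hat\mu$. So \eqref{eq:decay} gives
\[
|K_D\mu_F(x)|\le(2k+1)|K_D\mu(x)|+2k\,e^{-1/(2\gamma)}<\gamma^2 .
\]
Corollary~\ref{cor:round} with $Z=\cL'$ now gives a measure $\mu'$ at distance $O(k^2\gamma)\le\xi^{61}$ from $\mu_F$.
\end{proof}

By Lemma~\ref{lem:finallist}, Proposition~\ref{prop:fit} applies in Step~\ref{step:final} with $W=\{0\}$. Hence $\tilde\mu$ is even, has at most $2k$ atoms, and satisfies $\|\mu_F-\tilde\mu\|_*\le\xi$. By \eqref{eq:pointwise},
\[
|\tilde F(x)-F(x)|\le(\xi+\delta)\,|x|\le\eps\,|x|/\sqrt d\qquad\text{for all }x\in\R^d.
\]
The $L_2$ bound follows from $\E|X|^2=d$. Finally, $\tilde F$ is a combination of at most $k$ absolute values of linear forms, plus a linear function. We write $|s|=2\relu(s)-s$ and collect all the linear terms into one, which is a difference of two ReLUs. This expresses $\tilde F$ with at most $k+2$ ReLUs and proves Theorem~\ref{thm:main}.\qed

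\section{Conclusions}\label{sec:concl}

We have shown that signed combinations of $k$ ReLUs can be learned from exact Gaussian examples in time $(dk/\eps)^{O(k^{5/6})}$, with a hypothesis of width at most $k+2$. The exponent $5/6$ comes from balancing the order of the moments against the range of scales, and we have no reason to think that it is optimal. It remains open to determine the best exponent. It is also open whether a sublinear exponent is possible under label noise of constant variance, since Lemma~\ref{lem:few} is useful only when the law of the label can be resolved at a very fine scale.

\end{document}
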